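# Sharp Growth of Discounted Safety Value Functions at Almost Every Safety Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robust controlled invariant set of an infinite-horizon differential game is the zero set of a non-negative discounted value function $V$. Since $V$ never changes sign, locating this set requires a lower bound on $V$ outside it. We ask how flat $V$ can be. No bound holds for all games, so we introduce a safety margin $\delta$, which adds a disturbance of size $\delta$ and tightens the constraint by $\delta$. Consider any game in $\mathbb R^n$, $n\ge2$, with bounded Lipschitz data and a compact constraint set. For almost every $\delta$ we prove three estimates. First, $V\ge\exp(-r^{-n(n-1)}\log^b(1/r))$ at small distance $r$ from the invariant set, for every $b>n-1$. This can fail for $b=n-1$, and an integral test decides all monotone bounds of this kind. Second, the safe sets for horizon $T$ converge in volume at the rate $T^{-1/(n-1)}$, which is optimal. Third, the solution of a monotone finite-difference scheme with mesh size $\Delta$, cut at a stretched-exponentially small level, recovers the invariant set with volume error $O(\Delta^{1/(n+1)})$.

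**Keywords:** Differential Games; Hamilton-Jacobi Equation; Invariant Sets; Convergence Rates

## I. Introduction

In a safety game the ego player tries to keep the state in a constraint set and an opponent tries to expel it. Hamilton-Jacobi reachability represents the winning states as a level set of a value function, which is then approximated on a grid [2]. Applications such as collision avoidance use the set, whereas error estimates for Hamilton-Jacobi equations [6] concern the function. To pass from one to the other, one must know how fast the function leaves the level in question.

Xue, Wang, Zhan, Fränzle and Feng [1] treated the infinite horizon by discounting the running maximum of the constraint function. Their lower and upper value functions $V^\pm$ are non-negative and vanish exactly on the robust controlled invariant sets $\mathcal R^\pm$. Continuity estimates [1], [4] bound such functions from above near the zero set. Lower bounds are harder, because a state that fails very late has a very small value. Akametalu et al. [3], who use a related discounting, enclose the set by assuming a bound on the time at which the worst constraint value occurs. Theiler and Kantaros [5] show, in discrete time, that the lack of a sign change is unavoidable for sound values defined by a stationary contraction. Viability algorithms converge to the invariant set [7], [8], but the error estimates known to us need additional structure, such as shadowing or one-sided Lipschitz conditions [9], [10]. The closest work in method is that of Fränzle [11] and Liu [12], who show that added noise makes infinite-horizon verification and synthesis finitely solvable, up to the gap between two noise levels. These results do not estimate the error in the invariant set itself.

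This paper asks how flat $V^\pm$ can be at $\mathcal R^\pm$. At a prescribed safety margin the flatness is arbitrary. At almost every margin, however, all Lipschitz games obey a bound whose form depends only on the dimension. For non-increasing $\Psi\ge1$, the estimate
$$V^\pm(x)\ge\exp\big(-\Psi(\operatorname{dist}(x,\mathcal R^\pm))\big)$$
holds at all $x\notin\mathcal R^\pm$ close to $\mathcal R^\pm$, for every game and almost every margin, if and only if
$$\int_0^1\Psi(r)^{-1/(n-1)}\,\frac{dr}{r^{n+1}}<\infty. \tag{1}$$
At almost every margin we also obtain the optimal rate for truncating the horizon and a polynomial rate for the numerically computed set. No convexity, controllability or Isaacs condition is assumed.

Several ingredients are borrowed. The idea that noise lets each iteration gain a whole ball goes back to [11]. Working where a monotone function of a parameter is differentiable is Struwe's device [13]. The numerical estimate uses multiplicative versions of sup- and inf-convolutions [17], in the spirit of Krylov's shaking of coefficients [14]. The examples build on Whitney's function with an interval of critical values [15].

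Section II formulates the game with a margin. Section III proves the growth estimates, and Section IV applies them to monotone schemes. Section V constructs the examples that prove sharpness, and Section VI concludes.

## II. Differential Games with a Safety Margin

Throughout, $n\ge2$, $\|\cdot\|$ is the Euclidean norm and $|E|$ is Lebesgue measure. Positive constants $c,C$ may change from line to line. They may depend on the game, the discount rate, the scheme and the margin under study.

A *game* consists of compact control sets $U,D$, a bounded continuous map $f:\mathbb R^n\times U\times D\to\mathbb R^n$ and a bounded function $h:\mathbb R^n\to\mathbb R$. We assume that $f$ and $h$ are $L$-Lipschitz in $x$, with $L\ge1$, and that $\mathcal X=\{h\le0\}$ is compact. Put $M=1+\sup|h|$. For a *margin* $\delta\in[0,1]$ we use the dynamics and constraint function
$$\dot x=f(x,u,d)+\delta w,\quad\|w\|\le1,\qquad h_\delta=h+\delta .$$
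The ego player chooses $u$, the opponent chooses $(d,w)$, and all controls are measurable.

For a payoff $J$ of the trajectory $\phi$ starting at $x$, the lower value is $\inf_\alpha\sup_{(d,w)}J$ and the upper value is $\sup_\beta\inf_uJ$. Here $\alpha$ and $\beta$ range over the non-anticipative strategies of the ego player and of the opponent. All results hold for both values. We fix one of them and write it as $\operatorname{val}_{\delta,x}J$.

**Definition 1.** For $T\ge0$ and $\gamma>0$ let
$$W_\delta(T,x)=\operatorname{val}_{\delta,x}\max_{t\le T}h_\delta(\phi(t)),\qquad V^\gamma_\delta(x)=\operatorname{val}_{\delta,x}\sup_{t\ge0}e^{-\gamma t}h_\delta(\phi(t)).$$
The safe set for horizon $T$ is $\mathcal R^T_\delta=\{W_\delta(T,\cdot)\le0\}$, and the robust controlled invariant set is $\mathcal R_\delta=\bigcap_T\mathcal R_\delta^T$. We write $V_\delta=V^\gamma_\delta$ and $\varrho_\delta(x)=\operatorname{dist}(x,\mathcal R_\delta)$.

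These sets are compact. They depend only on the data near $\mathcal X$, so polynomial systems are covered after truncation.

The objects $V_\delta$ and $\mathcal R_\delta$ are those of [1] for the game with margin $\delta$. The function $V_\delta$ is bounded, and it is continuous as a uniform limit of finite-horizon values. By [1, Proposition 1, Lemma 2, Theorem 1] it is non-negative, vanishes exactly on $\mathcal R_\delta$, and is a viscosity solution of
$$\min\{\gamma V-H_\delta(x,\nabla V),\;V-h_\delta\}=0,\qquad H_\delta(x,p)=H(x,p)+\delta\|p\|. \tag{2}$$
Here $H=\max_d\min_u p\cdot f$ for the lower value and $H=\min_u\max_d p\cdot f$ for the upper value. Comparing the payoffs along each trajectory gives
$$e^{-\gamma T}W_\delta(T,x)\le V_\delta(x)\le\max\{W_\delta(T,x),\,Me^{-\gamma T}\}. \tag{3}$$

*Remark 1.* We do not use the Lipschitz continuity asserted in [1, Lemma 3], which needs a sufficiently large $\gamma$ (compare [4]). For $\dot x=x$ and $h=\|x\|-1$, both truncated far away, $V_0$ is a multiple of $\|x\|^\gamma$ near the origin.

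For bounded Lipschitz $g$ define
$$S^t_\delta g(x)=\operatorname{val}_{\delta,x}\max\Big\{\max_{s\le t}h_\delta(\phi(s)),\,g(\phi(t))\Big\}.$$
We use three standard facts about games with maximum cost [16]. The function $S^t_\delta g$ is bounded and Lipschitz. The dynamic programming principle $S^{s+t}_\delta=S^s_\delta S^t_\delta$ holds. The lower and upper finite-horizon values agree when the two Hamiltonians agree.

For closed $K$ put $g_K=\min\{1,\operatorname{dist}(\cdot,K)\}$ and $\Pi^t_\delta(K)=\{S^t_\delta g_K\le0\}$. Thus $\mathcal R^T_\delta=\Pi^T_\delta(\mathbb R^n)$.

**Lemma 1.** Let $K,K'$ be closed.

(a) Let a compact set $E$ contain all states reachable from $x$ at time $t$ with margin $\delta$. If $x\in\Pi^t_\delta(K)$ and $K\cap E\subseteq K'$, then $x\in\Pi^t_\delta(K')$. In particular, $\Pi^t_\delta$ preserves inclusions.

(b) $\Pi^{s+t}_\delta=\Pi^s_\delta\Pi^t_\delta$.

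(c) $\mathcal R_\delta\subseteq\Pi^1_\delta(\mathcal R_\delta)$, and $K\subseteq\Pi^1_\delta(K)$ implies $K\subseteq\mathcal R_\delta$.

*Proof.* Let $g,g'$ be bounded and Lipschitz with $\{g\le0\}\cap E\subseteq\{g'\le0\}$. By compactness, for each $\epsilon'>0$ there is $\epsilon>0$ such that $g\le\epsilon$ implies $g'\le\epsilon'$ on $E$. Hence $S^t_\delta g(x)\le0$ implies $S^t_\delta g'(x)\le0$. This proves (a). It also shows that $\{S^t_\delta g\le0\}$ depends only on $\{g\le0\}$, so (b) follows from dynamic programming.

For (c), we have $\mathcal R_\delta\subseteq\Pi^1_\delta(\mathcal R^T_\delta)$ for all $T$, and $g_{\mathcal R^T_\delta}\to g_{\mathcal R_\delta}$ uniformly. Finally, iterating $K\subseteq\Pi^1_\delta(K)$ gives $K\subseteq\mathcal R^j_\delta$ for every integer $j\ge1$. ∎

## III. Growth of $V^\pm$ Away from $\mathcal R^\pm$

We first show that the opponent can trade extra margin for a displacement of the initial state. Put $c_0=1/(2L+2)$.

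**Lemma 2.** Let $0\le\theta<\theta+\eta\le1$. Then $W_{\theta+\eta}\ge W_\theta+\eta$, $V_{\theta+\eta}\ge V_\theta$ and $\Pi^t_{\theta+\eta}(K)\subseteq\Pi^t_\theta(K)$. Moreover, for $t\ge\frac12$,
$$y\in\Pi^t_{\theta+\eta}(K),\quad\|x-y\|\le c_0\eta\quad\Longrightarrow\quad x\in\Pi^t_\theta(K). \tag{4}$$
In particular, $\mathcal R_\theta$ contains the closed $c_0\eta$-neighbourhood of $\mathcal R_{\theta+\eta}$.

*Proof.* Fix a delay $0<\tau\le1/(2L)$. Let $\phi$ start at $x$ with margin $\theta$ and controls $(u,d,w)$. Let $\tilde\phi$ start at $y$ with margin $\theta+\eta$ and controls $(u,d,\tilde w)$, where
$$(\theta+\eta)\tilde w(s)=\theta w(s)-q(s-\tau)-2(y-x)\mathbf 1_{[0,1/2)}(s).$$
Here $q=f(\tilde\phi,u,d)-f(\phi,u,d)$ for non-negative times and $q=0$ before. The difference $z=\tilde\phi-\phi$ satisfies
$$z(s)=(1-2s)_+(y-x)+\int_{s-\tau}^sq .$$
We have $\|q\|\le L\|z\|$. Induction over the intervals $[j\tau,(j+1)\tau]$ therefore gives
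$$\|z\|\le2\|x-y\|,\qquad(\theta+\eta)\|\tilde w\|\le\theta+(2L+2)\|x-y\|\le\theta+\eta .$$
So $\tilde w$ is admissible, $h_\theta(\phi)\le h_{\theta+\eta}(\tilde\phi)$ at all times, and $\|z(t)\|\le\tau$ for $t\ge\frac12$.

In the upper game, the construction turns an opponent's strategy at $x$ into one at $y$. In the lower game, it turns an ego strategy $\tilde\alpha$ at $y$ into the strategy $\alpha(d,w)=\tilde\alpha(d,\tilde w)$ at $x$. Because of the delay, $\tilde w$ and $u$ are determined one interval at a time, and $\alpha$ is non-anticipative. In both cases $S^t_\theta g_K(x)\le S^t_{\theta+\eta}g_K(y)+\tau$. Letting $\tau\to0$ proves (4).

If $x=y$, then $z\equiv0$, which gives the first three assertions. The last assertion is (4) with $K=\mathbb R^n$ and $t\to\infty$. ∎

The volume $\theta\mapsto|\mathcal R_\theta|$ is therefore bounded and non-increasing.

**Definition 2.** A margin $\delta\in(0,1)$ is *regular* if $\theta\mapsto|\mathcal R_\theta|$ has a finite derivative at $\delta$.

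By Lebesgue's theorem, almost every margin is regular. At a regular margin,
$$|\mathcal R_{\delta-\eta}\setminus\mathcal R_{\delta+\eta}|\le C\eta\quad\text{for small }\eta>0. \tag{5}$$
The next lemma converts this volume bound into a bound on time.

**Lemma 3.** Let $\delta$ be regular, $\eta>0$ small and $\sigma\in[\delta-\eta,\delta]$. If $\mathcal R^T_\sigma\subseteq\mathcal R_{\delta-4\eta}$, then $\mathcal R^{T+N}_\sigma\subseteq\mathcal R_{\delta-2\eta}$ for some $N\le C\eta^{1-n}$. The constant does not depend on $\eta$, $\sigma$ or $T$.

*Proof.* Put $\theta=\delta-2\eta$ and $K_j=\mathcal R^{T+j}_\sigma$. Let $N\le\infty$ be the first integer $j\ge0$ with $K_j\subseteq\mathcal R_\theta$.

For $j<N$ the set $K=K_j\cup\mathcal R_\theta$ is not contained in $\mathcal R_\theta$. By Lemma 1(c) there is a point $x_j\in K\setminus\Pi^1_\theta(K)$. Since $\mathcal R_\theta\subseteq\Pi^1_\theta(\mathcal R_\theta)\subseteq\Pi^1_\theta(K)$, this point lies in $K_j\setminus\mathcal R_\theta$.

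Now $x_j\notin\Pi^1_\theta(K_j)$ and $\sigma\ge\theta+\eta$. By Lemma 2, $x_j$ is farther than $c_0\eta$ from $\Pi^1_\sigma(K_j)=K_{j+1}$. The set $K_{j+1}$ contains $\mathcal R_\delta$ and all the later points $x_i$. Hence the balls of radius $c_0\eta/2$ about the $x_j$ are disjoint and miss $\mathcal R_\delta$. Their centres lie in $\mathcal R_{\delta-4\eta}$, so the balls lie in $\mathcal R_{\delta-5\eta}$. By (5), $N\eta^n\le C\eta$. ∎

**Theorem 1.** Let $\delta$ be regular. There is $A>0$ such that, for all small $\eta>0$ and all $\gamma>0$,
$$V^\gamma_\delta\ge V^\gamma_{\delta-\eta}\ge\eta\exp(-\gamma A\eta^{1-n})\quad\text{outside }\mathcal R_{\delta-8\eta}. \tag{6}$$
Consequently, as $T\to\infty$,
$$|\mathcal R^T_\delta\setminus\mathcal R_\delta|\le|\{0<V_\delta\le Me^{-\gamma T}\}|=O\big(T^{-1/(n-1)}\big). \tag{7}$$

*Proof.* Fix a small $\eta_0$ and put $\eta_i=2^{-i}\eta_0$. The set $\mathcal R_{\delta-4\eta_0}$ contains a neighbourhood of $\mathcal R_{\delta-\eta_0}$. By compactness it contains $\mathcal R^{T_0}_{\delta-\eta_0}$ for some $T_0$.

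Given a small $\eta$, choose $k$ with $2\eta\le\eta_k<4\eta$ and put $\sigma=\delta-\eta_k$. Then $\mathcal R^{T_0}_\sigma\subseteq\mathcal R_{\delta-4\eta_0}$. Applying Lemma 3 with $\eta_0,\dots,\eta_k$ in turn gives
$$\mathcal R^{T_1}_\sigma\subseteq\mathcal R_{\delta-2\eta_k}\subseteq\mathcal R_{\delta-8\eta},\qquad T_1\le T_0+C\sum_{i\le k}\eta_i^{1-n}\le A\eta^{1-n}.$$
For $x\notin\mathcal R_{\delta-8\eta}$ we thus have $W_\sigma(T_1,x)>0$. Lemma 2 gives $W_{\delta-\eta}(T_1,x)\ge\eta$, and (3) gives (6).

The inequality in (7) follows from (3). For the rate, take $\eta=C_1T^{-1/(n-1)}$ with $C_1$ large. For large $T$, (6) shows that $\{V_\delta\le Me^{-\gamma T}\}\subseteq\mathcal R_{\delta-8\eta}$, and (5) applies. ∎

To obtain a pointwise bound we must also control how far $\mathcal R_{\delta-\eta}$ extends from $\mathcal R_\delta$.

**Lemma 4.** Let $\eta_k>0$ satisfy $\sum_k2^{nk}\eta_k<\infty$. For almost every $\delta$, the inclusion $\mathcal R_{\delta-\eta_k}\subseteq\{\varrho_\delta<2^{-k}\}$ holds for all large $k$.

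*Proof.* Cover $\mathcal R_0$ by at most $C2^{nk}$ sets $Q$ that meet it and have diameter less than $2^{-k}$. Put $\theta_Q=\sup\{\theta:\mathcal R_\theta\cap Q\ne\emptyset\}$. If the inclusion fails, some $Q$ meets $\mathcal R_{\delta-\eta_k}$ and misses $\mathcal R_\delta$, so that $\delta\in[\theta_Q,\theta_Q+\eta_k]$. These intervals have total length at most $C2^{nk}\eta_k$. The Borel-Cantelli lemma finishes the proof. ∎

**Theorem 2.** Let $\Psi:(0,\infty)\to[1,\infty)$ be non-increasing and satisfy (1). For almost every $\delta$ with $\mathcal R_\delta\ne\emptyset$ and every $\gamma>0$,
$$\frac{\log(1/V_\delta(x))}{\Psi(\varrho_\delta(x))}\longrightarrow0\qquad\text{as }\varrho_\delta(x)\downarrow0 .$$

*Proof.* By monotonicity, (1) is equivalent to $\sum_k2^{nk}\Psi(2^{-k})^{-1/(n-1)}<\infty$. For an integer $m\ge1$ put $\eta_k=m\Psi(2^{1-k})^{-1/(n-1)}$. Almost every $\delta$ is regular and satisfies Lemma 4 for the sequence $(8\eta_k)$, for all $m$ at once.

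Fix such a $\delta$ and fix $m$. If $k$ is large and $2^{-k}\le\varrho_\delta(x)<2^{1-k}$, then $x\notin\mathcal R_{\delta-8\eta_k}$. Since $\log(1/\eta_k)\le\eta_k^{1-n}$, (6) gives
$$0\le\log(1/V_\delta(x))\le(\gamma A+1)\eta_k^{1-n}\le(\gamma A+1)m^{1-n}\Psi(\varrho_\delta(x)).$$
As $m$ is arbitrary, the limit is zero. ∎

For example, $\Psi(r)=r^{-n(n-1)}\log^b(1/r)$ near $r=0$ satisfies (1) exactly when $b>n-1$. Combining this with (3) gives the following rate.

**Corollary 1.** For almost every $\delta$ with $\mathcal R_\delta\ne\emptyset$, the Hausdorff distance between $\mathcal R^T_\delta$ and $\mathcal R_\delta$ is $O\big(T^{-1/(n(n-1))}\log^{b'}T\big)$ for every $b'>1/n$.

The estimate gains one dimension when the state cannot stand still on the boundary of the invariant set.

**Theorem 3.** Consider the margins $\delta$ for which $\mathcal R_\delta\ne\emptyset$ and
$$\operatorname{dist}\big(0,\operatorname{conv}f(x,U,D)\big)>\delta\quad\text{for all }x\in\partial\mathcal R_\delta .$$
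For almost every such $\delta$, (6) holds with $\eta^{1-n}$ replaced by $\eta^{2-n}$ if $n\ge3$, and by $\log(1/\eta)$ if $n=2$. For $n=2$ it follows that $V_\delta\ge\varrho_\delta^{\,b}$ near $\mathcal R_\delta$ for some $b>0$, and that $\mathcal R^T_\delta\to\mathcal R_\delta$ exponentially fast in Hausdorff distance.

*Proof.* Let $\delta$ be regular and satisfy Lemma 4 with $\eta_k=2^{-(n+1)k}$. By separation and compactness there is $\kappa>0$ with the following property. For each $x$ within $\kappa$ of $\partial\mathcal R_\delta$, some unit vector $e$ satisfies $e\cdot f(x',u,d)\ge\delta+\kappa$ for all $u$, $d$ and $\|x'-x\|\le\kappa$. Put $t_0=\min\{\frac12,\kappa/(1+\sup\|f\|)\}$.

We return to the proof of Lemma 3 and fix $1\le j<N$. For small $\eta$, Lemma 4 places $x_j$ within $\kappa$ of $\partial\mathcal R_\delta$. Let $e$ be the corresponding vector. For $s\le\frac12$ define
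$$G_s=\mathcal R_\sigma^{T+j-s}\setminus\Pi^{1-s}_\theta(K),$$
so that $x_j\in G_0$.

Let $y\in G_s$ with $s+\eta\le\frac12$. Let $E$ be the closure of the set reachable from $y$ at time $\eta$ with margin $\theta$. We claim that $E$ meets $G_{s+\eta}$. Indeed, $y\in\Pi^\eta_\theta(\mathcal R_\sigma^{T+j-s-\eta})$ by Lemmas 1(b) and 2. If $E$ missed $G_{s+\eta}$, Lemma 1(a) would give $y\in\Pi^\eta_\theta\Pi_\theta^{1-s-\eta}(K)=\Pi_\theta^{1-s}(K)$, which is false.

Starting from $y_0=x_j$, we obtain points $y_i\in G_{i\eta}$ for $0\le i\le t_0/\eta$, with $e\cdot(y_{i+1}-y_i)\ge\kappa\eta$. They lie in $K_{j-1}$. By (4), each $y_i$ is farther than $c_0\eta$ from $\Pi^{1-i\eta}_\sigma(K_j)\supseteq K_{j+1}$. The points obtained from all odd $j<N$ are therefore $\min\{\kappa,c_0\}\eta$-separated. Each odd $j$ contributes at least $t_0/\eta$ of them, so the packing argument now gives $N\le1+C\eta^{2-n}$. Summing over scales as in Theorem 1 proves the improved form of (6).

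For $n=2$, large $k$ and $2^{-k}\le\varrho_\delta(x)<2^{1-k}$, it yields $V_\delta(x)\ge(2^{-3k}/8)^{1+\gamma A}$. This is the power bound, and exponential convergence follows from (3). ∎

## IV. Recovery of $\mathcal R^\pm$ Using Monotone Schemes

Fix $\delta\in(0,1)$, $\gamma>0$ and a finite stencil $\mathcal J\subset\mathbb Z^n$. For a function $Y$ on the grid $\Delta\mathbb Z^n$, with $\Delta\le1$, put
$$\hat H[Y](x)=F\Big(x,\Big(\frac{Y(x+\Delta j)-Y(x)}{\Delta}\Big)_{j\in\mathcal J}\Big).$$
We assume that $F(x,\cdot)$ is non-decreasing in each entry and Lipschitz uniformly in $x$, and that $F(x,(p\cdot j)_j)=H_\delta(x,p)$. The Lax-Friedrichs scheme is an example. Taylor's formula gives, for smooth $\varphi$,
$$|\hat H[\varphi](x)-H_\delta(x,\nabla\varphi(x))|\le C\Delta\sup_{\|x'-x\|\le C\Delta}\|\nabla^2\varphi(x')\|. \tag{8}$$

The discrete form of (2) is
$$\min\{\gamma Y-\hat H[Y],\;Y-h_\delta\}=0. \tag{9}$$
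For small $t>0$, the map $Y\mapsto\max\{h_\delta,\,Y+t(\hat H[Y]-\gamma Y)\}$ is an order-preserving contraction on bounded grid functions. Hence (9) has a unique bounded solution $\hat V$. It lies above every bounded subsolution and below every bounded supersolution.

The lower bound (6) is too small to survive an additive error of order a power of $\Delta$, unless $\eta$ decays only logarithmically. We therefore absorb the numerical error into the margin and the discount rate.

**Lemma 5.** If $C\sqrt\Delta\le\eta\le\min\{\delta,1-\delta\}$, then on the grid
$$V^{2\gamma}_{\delta-\eta}\le\hat V\le V^{\gamma/2}_{\delta+\eta}+Me^{-c\eta^2/\Delta}.$$

*Proof.* Put $r=\eta/(2L)$. For $\|x-y\|\le r$ we have $h_{\delta-\eta}(y)\le h_\delta(x)\le h_{\delta+\eta}(y)$ and
$$H_{\delta-\eta}(y,p)+Lr\|p\|\le H_\delta(x,p)\le H_{\delta+\eta}(y,p)-Lr\|p\|. \tag{10}$$

**1. Lower bound.** Let $Z=V^{2\gamma}_{\delta-\eta}$, $\varphi(z)=1-\|z\|^2/r^2$ and
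$$Y(x)=\sup_yZ(y)\varphi(x-y)\ge Z(x)\ge0 .$$
We show that the bounded function $Y$ is a subsolution of (9). If $Y(x)=0$, then $x$ minimizes $Y$, so $\hat H[Y](x)\ge0=\gamma Y(x)$.

Otherwise the supremum is attained at some $y$ with $z=x-y$ satisfying $\|z\|<r$. Near $y$, the function $y'\mapsto Y(x)/\varphi(x-y')$ touches $Z$ from above, with gradient $Z(y)\nabla\varphi(z)/\varphi(z)$. By (2) and homogeneity in $p$, either
$$Z(y)\le h_{\delta-\eta}(y)\qquad\text{or}\qquad2\gamma\varphi(z)\le H_{\delta-\eta}(y,\nabla\varphi(z)).$$
In the first case $Y(x)\le Z(y)\le h_\delta(x)$. In the second case, $Z(y)\varphi(\cdot-y)$ lies below $Y$ and equals it at $x$. Monotonicity, (8) and (10) then give
$$\hat H[Y](x)-\gamma Y(x)\ge Z(y)\Big(\gamma\Big(1-\frac{\|z\|^2}{r^2}\Big)+2L\frac{\|z\|}{r}-\frac{C\Delta}{r^2}\Big).$$
The first two terms in the bracket sum to at least $\min\{\gamma,2L\}$. The bracket is thus non-negative once $\eta^2/\Delta$ is large enough. Hence $\hat V\ge Y\ge Z$.

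**2. Upper bound.** Let $Z=V^{\gamma/2}_{\delta+\eta}$ and $\varphi(z)=e^{\mu\|z\|^2}$, where $\mu=c_1/\Delta$ and $c_1\le1$ is chosen below. Put $\epsilon=Me^{-\mu r^2}$ and
$$Y(x)=\min\Big\{M,\;\min_y\,(Z(y)+\epsilon)\varphi(x-y)\Big\}\le Z(x)+\epsilon .$$
We show that $Y$ is a supersolution. If $Y(x)=M$, then $\hat H[Y](x)\le0$ and $Y(x)\ge h_\delta(x)$.

Otherwise a minimizer $y$ has $\|z\|<r$, where $z=x-y$. Then $Y(x)\ge Z(y)\ge h_{\delta+\eta}(y)\ge h_\delta(x)$. The function $y'\mapsto Y(x)/\varphi(x-y')-\epsilon$ touches $Z$ from below at $y$, so (2) gives $H_{\delta+\eta}(y,\nabla\varphi(z))\le\frac\gamma2\varphi(z)$.

The numbers $\mu\Delta$, $\Delta$ and $\|z\|$ are at most $1$. So within distance $C\Delta$ of $z$, the Hessian of $\varphi$ is bounded by $C(\mu+\mu^2\|z\|^2)\varphi(z)$, with $C$ independent of $c_1$. The function $(Z(y)+\epsilon)\varphi(\cdot-y)$ lies above $Y$ and equals it at $x$. By monotonicity, (8) and (10),
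$$\hat H[Y](x)\le Y(x)\Big(\frac\gamma2-2L\mu\|z\|^2+Cc_1\big(1+\mu\|z\|^2\big)\Big).$$
This is at most $\gamma Y(x)$ if $Cc_1\le\min\{\gamma/2,2L\}$. Hence $\hat V\le Y\le Z+\epsilon$. ∎

Let $\hat{\mathcal R}(\tau)$ be the union of the closed cubes of side $\Delta$ centred at the grid points where $\hat V\le\tau$.

**Theorem 4.** Let $\delta$ be regular and put $\tau_\Delta=\exp\big(-\Delta^{-(n-1)/(n+1)}\big)$. For small $\Delta$,
$$\mathcal R_{\delta+C\Delta^{1/(n+1)}}\subseteq\hat{\mathcal R}(\tau_\Delta)\subseteq\mathcal R_{\delta-C\Delta^{1/(n+1)}} .$$
In particular, the symmetric difference of $\hat{\mathcal R}(\tau_\Delta)$ and $\mathcal R_\delta$ has volume $O(\Delta^{1/(n+1)})$.

*Proof.* Let $\eta=C_1\Delta^{1/(n+1)}$, which is admissible in Lemma 5 for small $\Delta$. At grid points of $\mathcal R_{\delta+\eta}$, that lemma gives $\hat V\le M\tau_\Delta^{cC_1^2}$. At grid points outside $\mathcal R_{\delta-8\eta}$, it combines with (6) to give $\hat V\ge\eta\,\tau_\Delta^{2\gamma AC_1^{1-n}}$.

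Choose $C_1$ so that $cC_1^2\ge2$ and $2\gamma AC_1^{1-n}\le\frac12$. For small $\Delta$, the first bound is below $\tau_\Delta$ and the second is above it. Also $\sqrt n\,\Delta\le c_0\eta$, so Lemma 2 yields $\mathcal R_{\delta+2\eta}\subseteq\hat{\mathcal R}(\tau_\Delta)\subseteq\mathcal R_{\delta-9\eta}$. The volume estimate follows from (5). ∎

The threshold $\tau_\Delta$ does not depend on the game. Remark 3 below shows that no power of $\Delta$ can replace it.

## V. Examples

We now show that Theorems 1 and 2 are sharp in every dimension $n\ge2$. The building block is a vector field that detains a weak opponent for a long time, but not forever.

**Lemma 6.** There are $c_2,L_2>0$, depending only on $n$, with the following property. Let $s>0$ and let $P$ be a box with all sides at least $8s$. Then there are an $L_2$-Lipschitz field $v$, vanishing outside the interior of $P$, and a set $S\subset P$ with $|S|\ge c_2|P|$, such that:

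(a) a curve that starts in $S$ and satisfies $\|\dot x-v(x)\|\le c_2s$ while in $P$ remains in $P$ up to time $c_2|P|s^{-n}$;

(b) for every $\kappa>0$, each point of $P$ can be joined to $\partial P$ by a curve in $P$ with $\|\dot x-v(x)\|\le\kappa$.

*Proof.* After the rescaling $v\mapsto sv(\cdot/s)$ we may take $s=1$. Then $P$ contains a box $P'$ made of $N\ge\max\{64,2^{-n}|P|\}$ unit cells. List the cells in serpentine order, so that consecutive cells share a face and the first and last are corner cells.

Run a smooth curve $\xi$ through the cells in this order, beginning and ending on $\partial P'$. In each cell it joins the centres of two faces, either by a segment or by a congruent copy of one fixed elbow. Both pieces are straight and perpendicular to the faces near their ends, and otherwise lie in the open cell. The length of $\xi$ is $\ell\ge N/2$.

Since only two shapes occur, there is $r_0=r_0(n)>0$ such that the normal discs of radius $r_0$ are disjoint and fill a tube $\mathcal T\subset P'$. In the tube write $x=\xi(\lambda)+y$, where $\lambda$ is arclength and $y$ is normal to $\xi$. For small $r_0$, the functions $\lambda(x)$ and $y(x)$ are smooth with uniformly bounded gradients, and
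$$\tfrac12\le\|\nabla\lambda\|\le2,\qquad\nabla\lambda\cdot y=0,\qquad\nabla\tfrac12\|y\|^2=y .$$
Define
$$v=-\min\{1,\lambda,\ell-\lambda\}\,(r_0-\|y\|)\,y\ \text{ on }\mathcal T,\qquad v=0\ \text{ elsewhere}.$$
This field vanishes on $\partial\mathcal T$ and is uniformly Lipschitz. Let $S=\{\|y\|<r_0/2,\ \ell/3\le\lambda\le2\ell/3\}$. Its volume is at least a constant times $\ell$.

Take $c_2<r_0^2/8$ and consider a curve as in (a). While $1\le\lambda\le\ell-1$, it cannot cross $\|y\|=r_0/2$, because the inward speed of $v$ there is $r_0^2/4$. It also satisfies $|\dot\lambda|\le2c_2$. It therefore stays in $\mathcal T$ for time $(\ell/3-1)/(2c_2)$. For small $c_2$ this proves (a) and the bound on $|S|$.

For (b), from a point of $\mathcal T$ follow $v+\frac\kappa2\nabla\lambda$. Then $\|y\|$ does not increase and $\dot\lambda\ge\kappa/8$, so the curve reaches the end disc in $\partial P'$. From a point of $P'\setminus\mathcal T$, first move straight until $\mathcal T$ or $\partial P'$ is met. Outside the interior of $P'$ the field vanishes, and we move straight to $\partial P$. ∎

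**Example 1 (A hierarchy of mazes).** The game is
$$f(x,u)=v(x)+a(x)u,\quad\|u\|\le1,\qquad h(x)=\min\{1,\|x\|-\sqrt n-1\}.$$
Thus $\mathcal X$ is a ball and $h_\delta\le0$ on $[0,1]^n$. The two Hamiltonians agree, so the lower and upper sets coincide. The functions $a$ and $v$ depend on three sequences, indexed by $k\ge0$, with
$$\sum_k\epsilon_k\le\tfrac1{16},\qquad\inf_k2^{k/2}\epsilon_k>0,\qquad p_k\in(0,1],\qquad\zeta_k\in[0,1).$$

*Cubes.* Put $g_k=\epsilon_k2^{-k}$. Generation $0$ consists of $[0,1]^n$. Cut each cube $Q$ of generation $k$ and side $\ell_k$ into $2^n$ equal cubes, and shrink these concentrically to side $\ell_{k+1}=\ell_k/2-4g_k$. The resulting cubes are the children of $Q$. Since $2^{k+1}\ell_{k+1}=2^k\ell_k-8\epsilon_k$, we have $2^{-k-1}\le\ell_k\le2^{-k}$.

Let $P_Q$ be the box concentric with $Q$ with sides $g_k,\ell_k/2,\dots,\ell_k/2$. Call $P_Q$ and the children the *blocks* of $Q$. In the maximum distance $d_\infty$, the blocks are at least $g_k$ from one another and from $\partial Q$. The box $P_Q$ is at least $\ell_k/4$ from $\partial Q$.

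*The function $a$.* Give the initial cube the level $0$. If $Q$ has generation $k$ and level $t_Q$, give its children the levels $t_Q+i2^{-n(k+1)}$, $0\le i<2^n$. The levels of generation $k$ are then the numbers $j2^{-nk}$, $0\le j<2^{nk}$. Give $P_Q$ the level
$$b_Q=t_Q+(2+\zeta_k)2^{-nk}.$$
Writing $t_B$ for the level of a block $B$, define
$$a(x)=\sum_{k\ge0}\ \sum_{Q\text{ of generation }k}\ \sum_{B\text{ block of }Q}(t_B-t_Q)\Big(1-\frac{3d_\infty(x,B)}{g_k}\Big)_+ .$$
The coefficients of generation $k$ lie in $[0,3\cdot2^{-nk}]$. The collars $\{0<d_\infty(\cdot,B)<g_k/3\}$ of all blocks are pairwise disjoint, and $2^{-nk}/g_k$ is bounded. Hence the series converges uniformly and $a$ is Lipschitz.

We have $a=b_Q$ on $P_Q$. We have $a=t_Q$ on the *floor* of $Q$, by which we mean $Q$ without its blocks and their collars. The floor contains $\partial Q$ and is polygonally connected, because $n\ge2$. Every child $Q'$ satisfies $b_{Q'}\le t_Q+\frac32 2^{-nk}\le b_Q$. Consequently $a\le b_Q$ on all of $Q$.

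*The field $v$.* Put $s_k=p_k2^{-nk}/c_2$. For all $k$ beyond some $k_0$, the sides of $P_Q$ are at least $8s_k$. In each such box place the field of Lemma 6 with $s=s_k$, and let $v=0$ elsewhere. Then $v$ is Lipschitz, and its supremum over the cubes of generation $k$ tends to zero.

**Proposition 1.** Let $E_k$ be the union of the intervals $(b_Q,\,b_Q+p_k2^{-nk}]$ over the cubes of generation $k$. There is $c=c(n)>0$ such that the following holds with
$$T_k=c\,\epsilon_k\,p_k^{-n}\,2^{n(n-1)k}.$$
If $k\ge k_0$ and $\delta\in E_k\cap(0,1)$, then $\mathcal R^{T_k}_\delta$ contains a set of volume at least $c\,\epsilon_k2^{-nk}$ on which $\varrho_\delta\ge2^{-k-3}$.

*Proof.* Choose $Q$ with $0<\delta-b_Q\le p_k2^{-nk}$, and let $S\subset P_Q$ be given by Lemma 6. Note that $|P_Q|\ge4^{1-n}\epsilon_k2^{-nk}$.

**1. $S\subseteq\mathcal R_\delta^{T_k}$.** The ego strategy $u=-w$ produces $\dot x=v+(\delta-a)w$. In $P_Q$ we then have $\|\dot x-v\|\le c_2s_k$, and Lemma 6(a) applies.

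**2. $Q\cap\mathcal R_\delta=\emptyset$.** Put $\kappa=\delta-b_Q$. Call a curve *allowed* if it stays in $\{a\le b_Q\}$ and satisfies $\|\dot x-v(x)\|\le\kappa$. The opponent can force the state along any allowed curve $x(\cdot)$ with the admissible strategy
$$\delta w(t)=\dot x(t)-v(x(t))-a(x(t))u(t).$$

We claim that, in every cube $Q'\subseteq Q$ of the hierarchy, each point is joined to $\partial Q'$ by an allowed curve. For late generations this holds because $\|v\|\le\kappa/2$ on $Q'$. For earlier generations use downward induction. A point in a block reaches the boundary of that block, by the induction hypothesis or by Lemma 6(b). The complement in $Q'$ of the interiors of its blocks is polygonally connected, and $v=0$ there. This proves the claim.

From $\partial Q$, cross the collar of $Q$ and then the floor of its parent, up to the boundary of the parent. Repeat this for each ancestor. Along the route $v=0$ and $a\le t_Q$, since levels do not increase from child to parent. Outside $[0,1]^n$ both $a$ and $v$ vanish. So an allowed curve reaches $\{h>0\}$, and $Q$ misses $\mathcal R_\delta$. Hence $\varrho_\delta\ge\ell_k/4\ge2^{-k-3}$ on $S$. ∎

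**Theorem 5.** Let $n\ge2$.

(a) Let $\Psi:(0,\infty)\to[1,\infty)$ be non-increasing and violate (1). There is a game such that, for almost every $\delta\in(0,1)$ and every $\gamma>0$, we have $\mathcal R_\delta\ne\emptyset$ and
$$\limsup_{\varrho_\delta(x)\downarrow0}\frac{\log(1/V_\delta(x))}{\Psi(\varrho_\delta(x))}=\infty .$$

(b) Let $\omega(T)>0$ decrease to zero. There is a game such that, for every $\delta\in(0,1)$,
$$\limsup_{T\to\infty}\frac{|\mathcal R^T_\delta\setminus\mathcal R_\delta|}{\omega(T)\,T^{-1/(n-1)}}=\infty .$$

*Proof.* (a) Put $q_k=2^{nk}\Psi(2^{-k-3})^{-1/(n-1)}$ and $\Sigma_k=1+q_0+\dots+q_k$. Since (1) fails, $\Sigma_k\to\infty$. By the Abel-Dini theorem, $\sum q_k/\Sigma_k$ diverges and $\sum q_k/\Sigma_k^{3/2}$ converges. With a small $c'>0$ choose
$$p_k=q_k/\Sigma_k,\qquad\epsilon_k=c'\big(2^{-k/2}+q_k\Sigma_k^{-3/2}\big).$$
Then
$$\frac{T_k}{\Psi(2^{-k-3})}=c\,\epsilon_kp_k^{-n}q_k^{n-1}\ge cc'\,\Sigma_k^{\,n-3/2}\longrightarrow\infty. \tag{11}$$

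Let the $\zeta_k$ be independent and uniform on $[0,1)$, and fix $\delta\in(0,1)$. The events $\{\delta\in E_k\}$ are independent, and they have probability $p_k$ once $2^{nk}\delta>3$. By the second Borel-Cantelli lemma and Fubini's theorem, some choice of $(\zeta_k)$ puts almost every $\delta$ in infinitely many $E_k$.

For such $\delta$ and $k$, Proposition 1 gives $x_k\in\mathcal R^{T_k}_\delta$ with $\varrho_\delta(x_k)\ge2^{-k-3}$. As $T_k\to\infty$, compactness gives $\mathcal R_\delta\ne\emptyset$ and $\varrho_\delta(x_k)\to0$. By (3), $\log(1/V_\delta(x_k))\ge\gamma T_k-\log M$. Now (11) and the monotonicity of $\Psi$ prove (a).

(b) Take $p_k=1$ and $\zeta_k=0$. Then $E_k\supseteq(2^{1-nk},1]$, so each $\delta$ lies in $E_k$ for all large $k$. Proposition 1 gives
$$T_k^{1/(n-1)}\,|\mathcal R^{T_k}_\delta\setminus\mathcal R_\delta|\ge c\,\epsilon_k^{n/(n-1)}\ge c\,\epsilon_k^2 .$$
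Choose $k_1<k_2<\cdots$ with $\omega(2^{k_j})\le8^{-j}$. Let $\epsilon_k=c'2^{-k/2}$, increased by $c'2^{-j}$ when $k=k_j$. Then $T_k\ge2^k$ for large $k$, so the ratio in (b) is at least $c2^j$ at $T=T_{k_j}$. ∎

Theorems 2 and 5(a) together establish the integral test (1).

*Remark 2.* The exceptional margins cannot be removed. Given $\delta\in(0,1)$, let $\zeta_k$ be the fractional part of $2^{nk}\delta-p_k$. Then $\delta\in E_k$ for all large $k$. Taking $p_k$ small makes $T_k$ grow as fast as we like, so $V_\delta$ can be arbitrarily flat along a sequence of points.

*Remark 3.* A threshold $\Delta^b$ with $b>0$ gives no polynomial rate in Theorem 4. Take $p_k=1$, $\zeta_k=0$, $\epsilon_k=c'2^{-k/2}$ and a regular $\delta$. Put $\eta=\Delta^{1/3}$ and $T=(1+2b/\gamma)\log(1/\Delta)$. For small $\Delta$, Lemma 5 and (3) give $\hat V\le\Delta^b$ at the grid points of $\mathcal R^T_{\delta+\eta}$. By (4), $\hat{\mathcal R}(\Delta^b)\supseteq\mathcal R^T_{\delta+2\eta}$.

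Proposition 1, at the first $k$ with $T_k\ge T$, gives $|\mathcal R^T_{\delta+2\eta}\setminus\mathcal R_{\delta+2\eta}|\ge c2^{-(n+1/2)k}\ge cT^{-5/3}$. Together with (5), this shows that
$$|\hat{\mathcal R}(\Delta^b)\setminus\mathcal R_\delta|\ge\big(\log(1/\Delta)\big)^{-2}\quad\text{for small }\Delta .$$

## VI. Conclusion and Future Work

For Lipschitz games at almost every safety margin, the integral (1) determines exactly how flat the value functions of [1] can be at their zero sets. The same argument gives the optimal volume rate $T^{-1/(n-1)}$ for truncating the horizon. It also gives a threshold at which the exact solution of a monotone scheme recovers the invariant set at a polynomial rate. The constants depend on the margin, and no claim is made at a prescribed margin such as $\delta=0$.

Two questions remain open. We have not shown that the exponent $1/(n+1)$ in Theorem 4 is optimal. Moreover, the games of Section V are only Lipschitz. It is possible that smooth control-affine games satisfy a power bound $V_\delta\ge\varrho_\delta^{\,b}$ near $\mathcal R_\delta$ at almost every margin, as the planar games of Theorem 3 do.
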